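\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Minimax Rates for Lagrange Multipliers in\\ Randomly Perturbed Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Robbins--Monro augmented Lagrangian method of Wang and Ding estimates Lagrange multipliers to mean squared error $\varepsilon$ from $\mathcal O(1/\varepsilon^{1+q})$ samples, for any $q>0$. Its analysis needs a strongly convex objective and a strongly concave dual function. We determine how far these two hypotheses can be removed when the error is averaged over random problem data. Let the $M\ge2$ right-hand sides be i.i.d.\ and log-concave, and let a $\mu$-strongly convex objective receive a Gaussian linear term of scale $s$, where $\mu,s\in[0,1]$. For bounded Lipschitz problems in a fixed dimension $n\ge2$, with multipliers restricted to a fixed $\ell_1$-ball, the minimax error from $T$ samples is of order $\min\{1,\kappa/(\sqrt T+(\mu+s)T)\}$. The number $\kappa$, assumed to be at least one, is of order $M/\tau$ for uniform and $\sqrt{\log M}/\tau$ for Gaussian right-hand sides of scale $\tau$. The lower bound comes from a planar example and holds for every estimator. For $s=0$ it is attained, with dimension-free constants, by a Robbins--Monro method. For $\mu=0$ and $s=1$ it is attained by sample average approximation. In that case neither hypothesis is assumed and the multiplier error is still of order $1/T$, although the minimax error for the solution is at least of order $1/\sqrt T$.
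\end{abstract}

\section{Introduction}

This paper concerns the Lagrange multipliers of the stochastic convex program
\begin{equation}\label{prob}
\begin{aligned}
&\min_{x\in X}\ f(x)+\ip ax,\qquad f(x):=\E_\xi F(x,\xi),\\
&\ \text{s.t. }\ h(x):=(h_1(x),\dots,h_M(x))^T\le b,
\end{aligned}
\end{equation}
where $X\subset\R^n$ is nonempty, convex and compact, and $F(\cdot,\xi),h_1,\dots,h_M$ are finite convex functions on $\R^n$. Everything is known except the law of $\xi$, from which $T$ independent samples are drawn. We ask how accurately the multiplier vector $y^*$ can be estimated when no curvature is assumed of the dual function, and possibly none of $f$. Two test problems of Wang and Ding \cite{WD} motivate the question.

\textbf{Quadratic programs with many constraints}. In the first, a least-squares objective is minimized under convex quadratic constraints, with sizes such as $n=10$ and $M=10^4$. The sufficient conditions for dual strong concavity that are quoted there from \cite{Gui} need $M\le n$, so they do not apply. The right-hand sides $b_j$, however, are independent and uniformly distributed.

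\textbf{Portfolios with conditional value at risk}. In the second, the conditional value at risk is minimized subject to a bound on the mean return. The multiplier of that bound is the marginal cost of return in units of risk. With finitely many scenarios the objective is piecewise linear, so primal strong convexity fails as well.

For the primal solution of a strongly convex problem, stochastic approximation reaches mean squared error $\varepsilon$ with $\mathcal O(1/\varepsilon)$ samples \cite{NJLS}. Boob, Deng and Lan \cite{BDL} obtain the same order with deterministic functional constraints. Multipliers are more delicate. Their asymptotic theory \cite{KR,DDJ} rests on regularity of the optimality system at the given instance. Le, Nguyen and Nguyen \cite{LNN} prove minimax bounds for learning multipliers, but measure the error by dual value instead of distance. The Robbins--Monro augmented Lagrangian method (RMALM) of \cite{WD} comes with a finite-sample bound on the distance: $\E\|y^k-y^*\|^2\le\varepsilon$ after $\mathcal O(1/\varepsilon^{1+q})$ samples. Its hypotheses include strong convexity of $f$ and strong concavity of the dual function, and its authors raise the problem of weakening the latter.

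For a fixed right-hand side, dropping that hypothesis leaves no uniform rate at all, as we show in Section~\ref{sec:lower}. On the other hand, Spingarn and Rockafellar \cite{SR} showed that sufficiently smooth programs are regular for almost every pair $(a,b)$. Quantitative results for one random linear perturbation include the Alexandrov-type theorem of Khanin and Zhang \cite{KZ}, the Gaussian anti-concentration lemma of Block et al.\ \cite{Blo}, and the integral estimates for subdifferentials of Carlier, Delalande and M\'erigot \cite{CDM}. Areces, Duchi and Sommers \cite{ADS} use random tilts to find stationary points of stochastic convex problems. To our knowledge, the sample complexity of the multipliers has not been determined in this setting. Generic regularity alone does not settle it, because the regularity constants need not be integrable over $(a,b)$.

We take $a\sim N(0,s^2\mathrm{Id})$ and i.i.d.\ log-concave $b_j$, and let $\mu$ be the modulus of strong convexity of $f$. Both $s$ and $\mu$ may vanish. The law of $b$ enters through a number $\kappa$ defined in \eqref{kappa}. For $n,M\ge2$, $\mu,s\in[0,1]$ and $\kappa\ge1$, and for the class of bounded Lipschitz problems with bounded multipliers specified in Section~\ref{sec:lower}, we prove the following.
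\begin{itemize}
\item[1)] For every estimator of $y^*$, the worst-case mean squared error, averaged over $(a,b)$, is at least an absolute constant times
\begin{equation}\label{rate}
r_T:=\min\Big\{1,\ \frac{\kappa}{\sqrt T+(\mu+s)T}\Big\}.
\end{equation}
In particular, uniform right-hand sides cost a factor $M$ even when $n=2$. With a fixed penalty and geometrically growing inner loops, the RMALM itself can have an averaged error of order at least $1/\log T$.

\item[2)] For $s=0$, a Robbins--Monro method with averaged multipliers attains $r_T$ up to an absolute constant. Thus, for strongly convex $f$, dual strong concavity and the exponent $q$ can both be removed on average.

\item[3)] In each fixed dimension, $r_T$ is the minimax rate for all $\mu$ and $s$. The main step is that sample average approximation has multiplier error $\mathcal O(\sqrt n\,\kappa/(sT))$ with no curvature or smoothness assumption. This has no primal counterpart: for $\mu=0$ the minimax error for $x^*$ is at least of order $1/\sqrt T$.
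\end{itemize}

Section~\ref{sec:lower} fixes the model and proves the lower bounds. Sections~\ref{sec:arm} and~\ref{sec:saa} give the two matching upper bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Lower bounds for the multiplier error}\label{sec:lower}

Norms without a subscript are Euclidean, and $\nabla$ denotes a measurable subgradient selection where a function is not differentiable. Fix $R>0$, let $Y:=\{y\in\R^M_+\mid\|y\|_1\le R\}$, and define
\begin{equation}\label{value}
\begin{gathered}
l(x,y):=f(x)+\ip ax+\ip y{h(x)-b},\qquad g(y):=\min_{x\in X}l(x,y),\\
v(a,b):=\max_{y\in Y}g(y)=\min_{x\in X}\max_{y\in Y}l(x,y).
\end{gathered}
\end{equation}
The function $v$ is concave in $a$ and convex in $b$, and every maximizer of $g$ on $Y$ lies in $-\partial_bv(a,b)$. Hence, for each $a$ and almost every $b$, the maximizer is unique. We denote it by
\[
y^*=y^*(a,b)=-\nabla_bv(a,b).
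\]
If \eqref{prob} has a Lagrange multiplier in $Y$, then $y^*$ is that multiplier. Otherwise $y^*$ belongs to the relaxation in which the largest violation is charged at price $R$. Our upper bounds cover both cases. Our lower bounds for $y^*$ count only pairs $(a,b)$ for which it is the unique multiplier of \eqref{prob}.

\begin{assumption}\label{as:problem}
For $x\in X$ we have $\|x\|\le D$, the subgradients of $F(\cdot,\xi)$ at $x$ have norm at most $G$, and those of each $h_j$ have norm at most $L$. The function $f$ is finite and $\mu$-strongly convex on $X$, where $\mu\ge0$.
\end{assumption}

\begin{assumption}\label{as:data}
The vectors $a$, $b$ and the samples are independent, and $a\sim N(0,s^2\mathrm{Id})$ with $s\ge0$. We have $M\ge2$, and $b_1,\dots,b_M$ are i.i.d.\ with a log-concave density $p$ and distribution function $P$.
\end{assumption}

Put $I(t):=p(P^{-1}(t))$ for $0<t<1$ and
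\begin{equation}\label{kappa}
\kappa:=M\,I(1/M).
\end{equation}
For the uniform law on an interval of length $\tau$, $\kappa=M/\tau$. For a Gaussian law with variance $\tau^2$, $\kappa$ is of order $\sqrt{\log M}/\tau$. For the Laplace law with scale $\tau$, $\kappa=1/\tau$.

Log-concavity of $p$ implies that $I$ is positive and concave \cite[Proposition A.1]{Bob}. Thus $I(t)/t$ is nonincreasing and $I(t)/(1-t)$ is nondecreasing, which gives
\begin{equation}\label{profile}
\kappa t\le I(t)\le 2\kappa/M\quad(t\le1/M),\qquad\qquad I(t)\le\kappa t\quad(t\ge1/M).
\end{equation}

Let $\mathcal P_\mu$ be the class of problems with $n$ variables and $M$ constraints that satisfy Assumption~\ref{as:problem}, under the normalization $D=G=L=R=6$. The minimax error is
\[
\mathfrak R_T:=\inf_{\hat y}\ \sup_{\mathcal P_\mu}\ \E\|\hat y-y^*(a,b)\|^2 .
\]
The expectation is over $a$, $b$ and the samples, so the problem is chosen before $(a,b)$ is drawn. The estimator may be randomized and may use $X,F,h,a,b$ and $\xi_1,\dots,\xi_T$ in any measurable way. This includes every method that makes $T$ stochastic gradient calls.

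The examples split the constraints into two groups. Let $m:=\lfloor M/2\rfloor$, $J_+:=\{1,\dots,m\}$ and $J_-:=\{m+1,\dots,2m\}$. Let $b_0$ be the midpoint of $W:=[P^{-1}(\frac1{2M}),P^{-1}(\frac1M)]$. Let $j_\pm$ minimize $b_j$ over $J_\pm$, and set $\beta_\pm:=b_{j_\pm}-b_0$. For $\gamma>0$, let $\mathcal B_\gamma$ be the event that the $b_j$ are distinct, that
\[
|\beta_+|\le\tfrac12,\qquad|\beta_-|\le\tfrac12,\qquad|\beta_+-\beta_-|<\gamma,
\]
and, if $M$ is odd, that $b_M>b_0$.

\begin{lemma}\label{lem:tie}
If Assumption~\ref{as:data} holds and $\kappa\ge1$, then $\PP(\mathcal B_\gamma)\ge\min\{1,\kappa\gamma\}/576$.
\end{lemma}
\begin{proof}
By \eqref{profile}, the length of $W$ is $\int_{1/(2M)}^{1/M}dt/I(t)\le1/\kappa\le1$. The variables $b_{j_+}$ and $b_{j_-}$ are i.i.d., and each lies in $W$ with probability
\[
\Big(1-\frac1{2M}\Big)^m-\Big(1-\frac1M\Big)^m\ge\frac m{2M}\Big(1-\frac1M\Big)^{m-1}\ge\frac1{12}.
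\]
Divide $W$ into $N=\lceil1/(\kappa\gamma)\rceil\le2/\min\{1,\kappa\gamma\}$ cells of length at most $\gamma$. By the Cauchy--Schwarz inequality, both variables fall in the same cell with probability at least $1/(144N)$. For odd $M$, the event $b_M>b_0$ is independent of them and has probability at least $1/2$.
\end{proof}

For the rest of this section, $\xi$ takes the values $\pm1$ and has mean $\theta\in[-\delta,\delta]$, where $\delta:=1/(4\sqrt T)$. The next lemma is Le Cam's two-point bound \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:two}
For $\theta,\theta'\in[-\delta,\delta]$, vectors $y,y'$ and any estimator $\hat y$ based on $T$ samples,
\[
\E_\theta\|\hat y-y\|^2+\E_{\theta'}\|\hat y-y'\|^2\ge\tfrac14\|y-y'\|^2 .
\]
\end{lemma}
\begin{proof}
The Kullback--Leibler divergence for one sample is at most the $\chi^2$-divergence, which equals $(\theta-\theta')^2/(1-\theta'^2)\le1/(2T)$. By Pinsker's inequality, the two laws of the whole sample have a common part of mass at least $1/2$. Integrate $\|\hat y-y\|^2+\|\hat y-y'\|^2\ge\frac12\|y-y'\|^2$ against it.
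\end{proof}

In the main example, the boundaries of two convex constraints cross each other many times. Which constraint carries the multiplier then depends on changes of $\theta$ that are too small to detect.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:data} holds, $n\ge2$, $\kappa\ge1$ and $\mu,s\in[0,1]$. There is an absolute constant $c_0>0$ such that $\mathfrak R_T\ge c_0r_T$ for all $T\ge1$.
\end{theorem}
\begin{proof}
\emph{The example.} Let $X$ be the centered disc of radius $2$ in the plane of the first two coordinates $(u,z)$. The other coordinates vanish on $X$ and play no role. Set
\[
\nu:=\max\{\mu,s,T^{-1/2}\}\le1,\qquad w:=\frac{\delta}{15\pi\nu}<\frac1{100},\qquad k_\pm(u):=\frac\nu2u^2\pm\nu w^2\cos\frac uw ,
\]
and
\begin{equation}\label{example}
F(x,\xi):=\xi u+\frac\nu2u^2+\frac12(z-3)^2,\qquad h_j(x):=b_0+z+k_\pm(u)\quad(j\in J_\pm).
\end{equation}
If $M$ is odd, let $h_M\equiv b_0$. Since $0\le k_\pm''\le2\nu$ and $|k_\pm'(u)|\le\nu(|u|+w)$, the problem belongs to $\mathcal P_\mu$ for every $\theta$.

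Put $\gamma:=\nu w^2$, and fix $(a,b)$ such that
\begin{equation}\label{event}
|a_1|\le\nu/2,\qquad|a_2|\le1,\qquad\mathcal B_\gamma\text{ holds}.
\end{equation}
Because $s\le\nu\le1$, the first two conditions hold together with probability at least $1/4$.

\emph{Its multipliers.} For $|u|\le1$ and either sign, define
\[
z_\pm(u):=\beta_\pm-k_\pm(u),\qquad\lambda_\pm(u):=3-a_2-z_\pm(u),\qquad\psi_\pm(u):=\nu u+\lambda_\pm(u)k_\pm'(u).
\]
Then $-1.01\le z_\pm\le0.51$ and $1\le\lambda_\pm<6$. Moreover, $\psi_\pm(0)=0$ and
\begin{equation}\label{slope}
\nu\le\psi_\pm'=\nu+(k_\pm')^2+\lambda_\pm k_\pm''\le15\nu .
\end{equation}
The point $(u,z_\pm(u))$ is interior to the disc. Constraint $j_\pm$ is active there, and the other constraints in $J_\pm$ are slack. If $\pm\cos(u/w)\ge1/2$, then
\[
z_\pm(u)+k_\mp(u)\le\beta_\pm-\gamma<\beta_\mp,
\]
so the constraints in $J_\mp$ are slack too. So is constraint $M$ when $M$ is odd.

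At this point, with multiplier $\lambda_\pm(u)e_{j_\pm}$, the $z$-derivative of $l$ vanishes and its $u$-derivative equals $\theta+a_1+\psi_\pm(u)$. Accordingly, let
\[
\Theta_\pm:=[-\delta,\delta]\cap\big\{-a_1-\psi_\pm(u)\ \big|\ |u|\le1,\ \pm\cos(u/w)\ge\tfrac12\big\}.
\]
For $\theta\in\Theta_\pm$ we have found a Karush--Kuhn--Tucker point with a single active constraint, whose $z$-derivative is $1$. The multiplier is therefore unique, and
\begin{equation}\label{flip}
y^*=\lambda e_{j_\pm}\quad\text{for some }\lambda\in[1,6).
\end{equation}

\emph{The size of $\Theta_\pm$.} By \eqref{slope}, $\psi_\pm([-1,1])\supset[-\nu,\nu]$. Also $|a_1|+\delta\le\nu$. Hence the points $u\in[-1,1]$ with $|a_1+\psi_\pm(u)|\le\delta$ form an interval of length at least $2\delta/(15\nu)=2\pi w$. This is a full period of $\cos(u/w)$, so $\pm\cos(u/w)\ge1/2$ on a subset of measure at least $2\pi w/3$. Using \eqref{slope} again, each of $\Theta_+$ and $\Theta_-$ has measure at least $2\pi w\nu/3=2\delta/45$.

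\emph{The error.} Let $\ell(\theta)$ be the mean squared error of an estimator at the fixed pair $(a,b)$. By \eqref{flip} and Lemma~\ref{lem:two}, $\ell(\theta)+\ell(\theta')\ge1/2$ for all $\theta\in\Theta_+$ and $\theta'\in\Theta_-$. Thus $\ell\ge1/4$ throughout one of these two sets, and the average of $\ell$ over $[-\delta,\delta]$ is at least $1/180$.

Now integrate over the event \eqref{event}. By Fubini's theorem and Lemma~\ref{lem:tie}, there is a value of $\theta$, not depending on $(a,b)$, for which
\[
\E\|\hat y-y^*\|^2\ge\frac{\min\{1,\kappa\gamma\}}{180\cdot4\cdot576}.
\]
The theorem follows because $\gamma=1/(3600\pi^2\nu T)$ and $\nu T\le\sqrt T+(\mu+s)T$.
\end{proof}

The same example shows why we average over $b$. Take $M=2$ and the deterministic right-hand side $b_1=b_2=b_0$. Then $\beta_+=\beta_-=0$, and the proof gives an error of at least $1/720$ for every $T$, even when $\mu=s=1$.

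The following result concerns the classical multiplier update. It holds however the subproblems are solved, and its example has no noise.

\begin{proposition}\label{prop:alm}
In the setting of Theorem~\ref{thm:lower}, let $s=0$. There is a problem in $\mathcal P_1$ with the following property. If the penalties $c^k>0$ are fixed in advance, $y^0=0$, and $y^{k+1}=(y^k+c^k(h(x^{k+1})-b))_+$ with arbitrary points $x^{k+1}$, then for every $K\ge1$,
\[
\E\|y^K-y^*\|^2\ge\frac1{1152}\min\Big\{1,\ \frac{\kappa}{\sum_{k<K}c^k}\Big\}.
\]
\end{proposition}
\begin{proof}
Use \eqref{example} with $\xi=0$, $\nu=1$ and $k_\pm$ replaced by $0$. Let $\gamma:=1/\sum_{k<K}c^k$. On $\mathcal B_\gamma$, one of $y^*_{j_+}$ and $y^*_{j_-}$ is zero, and the other is $3-\min\{\beta_+,\beta_-\}\ge2$. Since $h_{j_+}=h_{j_-}$ and $(\cdot)_+$ is nonexpansive, the $k$th update increases $|y_{j_+}-y_{j_-}|$ by at most $c^k\gamma$. Hence $|y^K_{j_+}-y^K_{j_-}|\le1$ and $\|y^K-y^*\|^2\ge1/2$. Apply Lemma~\ref{lem:tie}.
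\end{proof}

With a constant penalty and geometrically growing inner loops, the RMALM makes $K=\mathcal O(\log T)$ updates. Its averaged error on this problem is thus at least of order $1/\log T$, so the method must be changed to reach \eqref{rate}. For later comparison, we also record an elementary bound for the primal solution.

\begin{proposition}\label{prop:primal}
Suppose Assumption~\ref{as:data} holds with $s\le1$. For every estimator $\hat x$ there is a problem in $\mathcal P_0$ with $\E\|\hat x-x^*\|^2\ge1/(32\sqrt T)$, where the error is counted only when \eqref{prob} has a unique solution $x^*$.
\end{proposition}
\begin{proof}
Let $X$ be the segment $|u|\le1$ of the first axis, $F(x,\xi)=\xi u$ and $h_j\equiv P^{-1}(\frac1{2M})$. All constraints are slack with probability at least $1/2$. Independently, $|a_1|<\delta$ with probability at least $\delta/2$. On these events $\theta=\pm\delta$ gives the solution $u=\mp1$. By Lemma~\ref{lem:two}, the two conditional errors have average at least $1/2$. So one of the two problems has error at least $\delta/8$.
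\end{proof}

\section{ARM: Averaged Robbins--Monro multipliers}\label{sec:arm}

We now match Theorem~\ref{thm:lower} when $s=0$. The method is one inner loop of the RMALM with a large penalty. The multiplier estimates formed inside the loop are projected onto $Y$ and averaged. Each step uses one sample of $\xi$ and evaluates all constraints. In this section $a$ is fixed, $H:=G+\|a\|+RL$, and $\Pi$ denotes Euclidean projection.

\begin{algo}[ARM]\label{alg}
Given $\mu>0$ and $x_1\in X$, put $c:=\mu TR^2/H^2$. For $t=1,\dots,T$, compute
\begin{align*}
\lambda_t&=\Pi_Y\big(c\,(h(x_t)-b)\big),\\
d_t&=\nabla F(x_t,\xi_t)+a+\nabla h(x_t)^T\lambda_t,\\
x_{t+1}&=\Pi_X\Big(x_t-\frac{2d_t}{\mu(t+1)}\Big).
\end{align*}
Return $\bar y:=\sum_{t=1}^T\omega_t\lambda_t$, where $\omega_t:=2t/(T(T+1))$.
\end{algo}

If $\mu<\mu':=H/(D\sqrt T)$, we run the algorithm on $F+\frac{\mu'}2\|\cdot\|^2$, with $\mu'$ and $2H$ in place of $\mu$ and $H$.

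\subsection{Convergence analysis of ARM}

The first lemma bounds the dual gap. Its argument is a standard one: the weights are those of \cite{LSB}, and dual guarantees of this kind are developed in \cite{GL}.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{as:problem}, for every $(a,b)$ the gap $\Gamma:=v(a,b)-g(\bar y)$ satisfies
\[
\E\Gamma\le\varepsilon_T:=37\min\Big\{\frac{H^2}{\mu T},\frac{HD}{\sqrt T}\Big\}.
\]
\end{lemma}
\begin{proof}
Suppose first that $\mu\ge\mu'$. Let $(x^*,y^*)$ be a saddle point of $l$ on $X\times Y$. Since $\lambda_t$ maximizes $l(x_t,y)-\|y\|^2/(2c)$ over $Y$,
\[
l(x_t,\lambda_t)\ge l(x_t,y^*)-R^2/(2c)\ge v-R^2/(2c).
\]
Let $\epsilon_t$ be $d_t$ minus its conditional mean given the past. Strong convexity and nonexpansiveness of $\Pi_X$ give, for all $x\in X$,
\[
l(x_t,\lambda_t)-l(x,\lambda_t)\le\frac{\mu(t-1)}4\|x_t-x\|^2-\frac{\mu(t+1)}4\|x_{t+1}-x\|^2+\frac{\|d_t\|^2}{\mu(t+1)}+\ip{\epsilon_t}{x-x_t}.
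\]
Multiply by $\omega_t$ and sum, so that the squared distances telescope. Take for $x$ the minimizer $\bar x$ of $l(\cdot,\bar y)$ on $X$. With $\bar\epsilon:=\sum_t\omega_t\epsilon_t$, we obtain
\[
\Gamma\le\frac{R^2}{2c}+\sum_t\frac{\omega_t\|d_t\|^2}{\mu(t+1)}+\sum_t\omega_t\ip{\epsilon_t}{x^*-x_t}+\ip{\bar\epsilon}{\bar x-x^*}.
\]
The second term has mean at most $2H^2/(\mu T)$, and the third has mean zero. Since $\frac\mu2\|\bar x-x^*\|^2\le l(x^*,\bar y)-g(\bar y)\le\Gamma$, the last term is at most $\|\bar\epsilon\|^2/\mu+\Gamma/2$. Finally, $\E\|\bar\epsilon\|^2\le G^2\sum_t\omega_t^2\le2G^2/T$. Together these give $\E\Gamma\le9H^2/(\mu T)\le\varepsilon_T$.

If $\mu<\mu'$, regularization raises $g$ pointwise by an amount in $[0,\mu'D^2/2]$. The same calculation then gives $\E\Gamma\le36H^2/(\mu'T)+\mu'D^2/2\le37HD/\sqrt T=\varepsilon_T$.
\end{proof}

The next lemma replaces dual strong concavity. It says that, in mean square, the near-maximizers of $g$ behave as if the modulus of concavity were of order $1/(\kappa R)$. It is a second-moment relative of the estimates in \cite{KZ,Blo,CDM}, with the dependence on $M$ that Theorem~\ref{thm:lower} calls for. Define
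\[
Y_\varepsilon:=\{y\in Y\mid g(y)\ge v-\varepsilon\},\qquad\rho(b,\varepsilon):=\max_{y\in Y_\varepsilon}\|y-y^*\|.
\]

\begin{lemma}\label{lem:radius}
If $b$ satisfies Assumption~\ref{as:data}, then $\E_b\,\rho(b,\varepsilon)^2\le34\kappa R\varepsilon$ for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
Put $\eta:=2\kappa\varepsilon$ and $Q:=\max\{P,1/M\}$. By \eqref{profile}, $p\le2\kappa Q$ almost everywhere, so $\log Q$ is $2\kappa$-Lipschitz. Let $\rho_j^\pm:=\max_{y\in Y_\varepsilon}\pm(y_j-y_j^*)$. Every real number $d$ satisfies $d^2\le\eta|d|+(d^2-\eta^2)_+$, and $\|y-y^*\|_1\le2R$ on $Y$. Hence
\begin{equation}\label{split}
\rho^2\le2R\eta+\sum_{j=1}^M\sum_\pm\big((\rho_j^\pm)^2-\eta^2\big)_+ .
\end{equation}

Fix $j$ and all coordinates of $b$ except $t=b_j$, and regard $v$ as a convex function of $t$. Let $y(t)\in[0,R]$ be minus its right derivative. This function is nonincreasing and equals $y_j^*$ wherever $y^*=-\nabla_bv$ exists. For $\zeta\in[0,R]$, set $\phi_\zeta(t):=v(t)+\zeta t$ and
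\[
E_\zeta^\pm:=\big\{t\ \big|\ \phi_\zeta(t)\le\inf\phi_\zeta+\varepsilon,\ \ \pm(\zeta-y(t))>\eta\big\}.
\]
If $\zeta$ is the $j$th coordinate of a point of $Y_\varepsilon$ at $t$, then $v(t')\ge v(t)-\varepsilon-\zeta(t'-t)$ for all $t'$. That is, $\phi_\zeta(t)\le\inf\phi_\zeta+\varepsilon$. By convexity of $Y_\varepsilon$, these values of $\zeta$ fill $[y(t)-\rho_j^-,y(t)+\rho_j^+]$. Therefore
\begin{equation}\label{layer}
\big((\rho_j^\pm)^2-\eta^2\big)_+\le2\int_0^R|\zeta-y(t)|\,\mathbf 1\{t\in E_\zeta^\pm\}\,d\zeta .
\end{equation}
Each $E_\zeta^\pm$ is an interval on which $\phi_\zeta$ is monotone, has derivative $\zeta-y(t)$ almost everywhere, and varies by at most $\varepsilon$. Thus
\begin{equation}\label{variation}
\int_{E_\zeta^\pm}|\zeta-y(t)|\,dt\le\varepsilon,
\end{equation}
and the length of $E_\zeta^\pm$ is at most $\varepsilon/\eta=1/(2\kappa)$.

It remains to bound $p$ on these intervals. Let $S(\zeta):=\PP(y(b_j)\ge\zeta)$, where only $b_j$ is random. If $t\in E_\zeta^-$, then $y\ge\zeta$ to the left of $t$. So $P(t)\le S(\zeta)$, and
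\[
p\le2\kappa\big(S(\zeta)+1/M\big)\quad\text{a.e. on }E_\zeta^-.
\]
If $E_\zeta^+$ is nonempty, then $\zeta>\eta$. Let $t_0$ be its left endpoint. Every $t<t_0$ has $y(t)\ge\zeta-\eta$, since otherwise $\phi_\zeta$ would increase on $[t,\infty)$ and $t$ would belong to $E_\zeta^+$. So $P(t_0)\le S(\zeta-\eta)$. The length bound and the Lipschitz property of $\log Q$ give
\[
p\le2\mathrm e\kappa\,Q(t_0)\le2\mathrm e\kappa\big(S(\zeta-\eta)+1/M\big)\quad\text{a.e. on }E_\zeta^+.
\]
Integrate \eqref{layer} against $p(t)\,dt$, use \eqref{variation}, and average over the other coordinates. This yields
\[
\E\sum_\pm\big((\rho_j^\pm)^2-\eta^2\big)_+\le4(1+\mathrm e)\kappa\varepsilon\,\big(\E y_j^*+R/M\big).
\]
Since $\sum_jy_j^*\le R$, \eqref{split} gives $\E\rho^2\le(4+8(1+\mathrm e))\kappa R\varepsilon\le34\kappa R\varepsilon$.
\end{proof}

Lemma~\ref{lem:gap} controls only the first moment of the gap, so we use a standard robust selection rule \cite{HS}. Run ARM five times independently. For each output, take the smallest closed ball centered there that contains three of the five outputs. Let $\hat y$ be the output whose ball is smallest.

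\begin{theorem}\label{thm:arm}
Suppose Assumption~\ref{as:problem} holds and $b$ satisfies Assumption~\ref{as:data}. There is an absolute constant $C$ such that, for every fixed $a$, the estimator $\hat y$ computed from $5T$ samples satisfies
\[
\E\|\hat y-y^*\|^2\le C\kappa R\min\Big\{\frac{H^2}{\mu T},\frac{HD}{\sqrt T}\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $b$, and let $\Gamma_*$ be the median of the five gaps. Three outputs lie within $\rho(b,\Gamma_*)$ of $y^*$. The selected ball therefore has radius at most $2\rho(b,\Gamma_*)$ and contains one of these three. Hence $\|\hat y-y^*\|\le3\rho(b,\Gamma_*)$.

Concavity of $g$ gives $\rho(b,t\varepsilon)\le t\rho(b,\varepsilon)$ for $t\ge1$. Lemma~\ref{lem:gap}, Markov's inequality and independence give $\PP(\Gamma_*>t\varepsilon_T)\le10t^{-3}$. Consequently,
\[
\E\big(\|\hat y-y^*\|^2\mid b\big)\le9\rho(b,\varepsilon_T)^2\Big(1+\int_1^\infty20t^{-2}dt\Big)=189\,\rho(b,\varepsilon_T)^2 .
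\]
Now apply Lemma~\ref{lem:radius}.
\end{proof}

\section{SAA: Sample average approximation without curvature}\label{sec:saa}

For $\mu=s=0$, Theorems~\ref{thm:lower} and~\ref{thm:arm} give the slow rate $1/\sqrt T$. We now show that a random tilt restores the rate $1/T$. The argument of Section~\ref{sec:arm} does not extend directly. The primal curvature created by $a$ depends on $b$, and it may be small exactly where the dual curvature is small.

The example $X=[-1,1]$, $Y=[0,1]$, $f=0$, $h(x)=\lambda x$ with small $\lambda>0$ suggests a remedy. There $y^*=-a/\lambda$ on the rectangle $-\lambda<a<0$, $|b|<\lambda$. The squared sensitivity $\lambda^{-2}$ is large, but the area $2\lambda^2$ cancels it. The next lemma proves this cancellation in general. It is a weighted form of the local integrability of Jacobian minors of monotone maps \cite{AA}. Integration by parts in a single perturbation is used in a similar way in \cite{ALST}.

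Let $\sigma_K$ denote the support function of a set $K$. Call $v\in C^\infty(\R^n\times\R^M)$ \emph{admissible} if it is concave in $a$ and convex in $b$, with $\nabla_av\in X$ and $-\nabla_bv\in Y$. For probability densities $p_a\in C_c^\infty(\R^n)$ and $p_b\in C_c^\infty(\R^M)$, put
\begin{gather*}
\Lambda:=\int\sigma_X(\nabla p_a)\,da\int\sigma_Y(\nabla p_b)\,db,\\
A_v:=\sigma_X(\nabla p_a)-\dv_a(p_a\nabla_av),\qquad C_v:=\sigma_Y(\nabla p_b)+\dv_b(p_b\nabla_bv).
\end{gather*}
We write $\Delta_a,\Delta_b$ for the Laplacians and $\|\cdot\|_F$ for the Frobenius norm.

\begin{lemma}\label{lem:saddle}
If $v$ and $v'$ are admissible, then $A_v\ge-p_a\Delta_av\ge0$, $C_v\ge0$, and
\[
\iint p_ap_b\,\|\nabla^2_{ab}v\|_F^2\,da\,db\le\Lambda,\qquad\iint A_vC_{v'}\,da\,db\le2\Lambda .
\]
\end{lemma}
\begin{proof}
Expanding the divergences gives
\[
A_v=\big[\sigma_X(\nabla p_a)-\ip{\nabla p_a}{\nabla_av}\big]-p_a\Delta_av,\qquad
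C_v=\big[\sigma_Y(\nabla p_b)-\ip{\nabla p_b}{-\nabla_bv}\big]+p_b\Delta_bv .
\]
Both brackets are nonnegative and $\Delta_av\le0\le\Delta_bv$. This proves the pointwise claims.

Next expand the product $A_vC_{v'}$. The term $\sigma_X(\nabla p_a)\dv_b(p_b\nabla_bv')$ integrates to zero in $b$, and the other cross term integrates to zero in $a$. Integrating by parts once in $b$ and once in $a$ gives
\[
\iint\dv_a(p_a\nabla_av)\,\dv_b(p_b\nabla_bv')=\iint p_ap_b\,\ip{\nabla^2_{ab}v}{\nabla^2_{ab}v'}_F .
\]
Therefore
\begin{equation}\label{identity}
\iint A_vC_{v'}+\iint p_ap_b\,\ip{\nabla^2_{ab}v}{\nabla^2_{ab}v'}_F=\Lambda .
\end{equation}
Taking $v'=v$ proves the first inequality. By the Cauchy--Schwarz inequality, the second integral in \eqref{identity} is then at least $-\Lambda$, which proves the second.
\end{proof}

For a compact convex set $K$ and an arbitrary density $\varrho$, define
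\[
\mathcal V_K(\varrho):=\inf\Big\{\liminf_k\int\sigma_K(\nabla\varrho_k)\ \Big|\ \varrho_k\in C_c^\infty\text{ are densities and }\varrho_k\to\varrho\text{ in }L^1\Big\}.
\]
This quantity is nonnegative and lower semicontinuous in $L^1$. If $\varrho$ is smooth with integrable gradient, a cutoff shows that it is at most $\int\sigma_K(\nabla\varrho)$. For the standard Gaussian density, that integral is the Gaussian width of $K$.

\begin{lemma}\label{lem:width}
Under Assumptions~\ref{as:problem} and~\ref{as:data} with $s>0$, the densities of $a$ and $b$ satisfy $\mathcal V_X(p_a)\le D\sqrt n/s$ and $\mathcal V_Y(p_b)\le3\kappa R$.
\end{lemma}
\begin{proof}
First, $\mathcal V_X(p_a)\le\E\sigma_X(-a)/s^2\le D\sqrt n/s$. For the second bound, suppose that $p$ is smooth and positive. The coordinates of $\nabla\log p_b(b)$ are $I'(U_j)$, where the $U_j=P(b_j)$ are uniform on $(0,1)$. Concavity and \eqref{profile} give $I'(t)\le I(t)/t\le\kappa$ for $t\ge1/M$. They also give $\int_0^{1/M}(I')_+\le2\kappa/M$. Hence
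\[
\mathcal V_Y(p_b)\le R\,\E\max_j\big(I'(U_j)\big)_+\le R\Big(\kappa+M\int_0^1(I'-\kappa)_+\Big)\le3\kappa R .
\]
For general $p$, convolve with Gaussians of vanishing variance. The resulting densities are log-concave. They converge in $L^1$, and locally uniformly in the interior of the support, so their values of $\kappa$ converge. Lower semicontinuity finishes the proof.
\end{proof}

Let $\hat y_T$ be the SAA multiplier, that is, the maximizer in \eqref{value} when $f$ is replaced by $f_T:=\frac1T\sum_{i=1}^TF(\cdot,\xi_i)$. It is unique almost surely. We bound its variance and its bias by the two inequalities of Lemma~\ref{lem:saddle}. Both bounds use the replace-one-sample argument of learning theory \cite{SSSS}.

\begin{theorem}\label{thm:saa}
Let every $F(\cdot,\xi)$ in \eqref{prob} be $G$-Lipschitz on $X$. Let $a$, $b$ and the samples be independent, and let $a$ and $b$ have densities with $\mathcal V_X(p_a),\mathcal V_Y(p_b)<\infty$. Then for all $T\ge1$,
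\begin{equation}\label{saa}
\E\|\hat y_T-y^*\|^2\le\frac{6G^2}{T}\,\mathcal V_X(p_a)\,\mathcal V_Y(p_b).
\end{equation}
Under Assumptions~\ref{as:problem} and~\ref{as:data} with $s>0$, this is at most $18G^2DR\sqrt n\,\kappa/(sT)$.
\end{theorem}
\begin{proof}
The last assertion follows from Lemma~\ref{lem:width}. The error conditional on $(a,b)$ is bounded and does not depend on the densities. It therefore suffices to prove the bound $6G^2\Lambda/T$ for $p_a,p_b\in C_c^\infty$.

\emph{Reduction to a smooth problem.} We may assume that $X$ is not a single point, since otherwise $\hat y_T=y^*$. Subtracting constants, we may also assume that every $F(\cdot,\xi)$ vanishes at a fixed $x^\circ\in X$. Extend it from $X$ to the convex $G$-Lipschitz function $x\mapsto\min_{x'\in X}\{F(x',\xi)+G\|x-x'\|\}$. Mollify these functions and $h$ at scale $\eta>0$, keeping the names $F,f,f_T,h$. Let $\mathcal F$ be the convex set of mollifications of convex $G$-Lipschitz functions that vanish at $x^\circ$. It contains $f$ and $f_T$.

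Choose $C^\infty$ barriers $B_X$ and $B_Y$ with positive definite Hessians on the relative interiors of $X$ and $Y$, for instance the universal barriers \cite[Section 2.5]{NN}. Derivatives in $x$ are taken within the affine hull of $X$. For $\varphi\in\mathcal F$, set
\begin{equation}\label{smooth}
v_\varphi(a,b):=\min_x\max_y\big\{\varphi(x)+\ip ax+\ip y{h(x)-b}+\eta B_X(x)-\eta B_Y(y)\big\}.
\end{equation}
The saddle point $(x_\varphi,y_\varphi)$ is unique and solves the stationarity equations. Their Jacobian is nonsingular, since it is symmetric with one positive definite and one negative definite diagonal block. For bounded $(a,b)$, these equations bound the barrier gradients, so the saddle point stays in a compact subset of the relative interiors. By the implicit function theorem, $v_\varphi$ is smooth, and each of its derivatives is locally bounded uniformly in $\varphi$. Moreover, $\nabla_av_\varphi=x_\varphi$ and $\nabla_bv_\varphi=-y_\varphi$. Thus every $v_\varphi$ is admissible, and so is every average of such functions.

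As $\eta\to0$, the functions $v_f$ and $v_{f_T}$ converge pointwise to their unsmoothed versions. By convexity, their $b$-gradients converge wherever the limit is differentiable in $b$ \cite[Theorem 24.5]{Roc}, hence almost surely. By bounded convergence, it is enough to prove
\begin{equation}\label{goal}
\E\|y_{f_T}-y_f\|^2\le6G^2\Lambda/T
\end{equation}
for fixed $\eta$. Below, $\E_\xi$ averages over the samples only.

\emph{Replacing one sample.} Let $\xi'$ be a further independent sample, and put
\[
e:=\frac{F(\cdot,\xi')-F(\cdot,\xi_1)}T,\qquad\text{so that}\quad\|\nabla e\|\le\frac{2G}T .
\]
For $t\in[0,1]$, write $v_t,x_t,y_t$ for the quantities associated with $f_T+te\in\mathcal F$. In the stationarity equations, differentiation in $t$ has the same effect as differentiation in $a$ along $\nabla e(x_t)$. Therefore
\[
\dot x_t=\nabla^2_{aa}v_t\,\nabla e(x_t),\qquad\dot y_t=-\nabla^2_{ba}v_t\,\nabla e(x_t).
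\]
Since $-\nabla^2_{aa}v_t$ is positive semidefinite, it follows that
\begin{equation}\label{derivs}
\|\dot y_t\|^2\le\frac{4G^2}{T^2}\|\nabla^2_{ab}v_t\|_F^2,\qquad-\frac d{dt}e(x_t)\le\frac{4G^2}{T^2}(-\Delta_av_t).
\end{equation}

\emph{Variance.} Apply the Efron--Stein inequality \cite[Theorem 3.1]{BLM} to each coordinate of $y_0=y_{f_T}$, which is symmetric in the samples. With \eqref{derivs}, it gives
\[
\E_\xi\|y_0-\E_\xi y_0\|^2\le\frac T2\E_\xi\|y_1-y_0\|^2\le\frac{2G^2}T\,\E_\xi\int_0^1\|\nabla^2_{ab}v_t\|_F^2\,dt .
\]
For fixed samples and fixed $t$, the function $v_t$ is admissible. Integrating over $(a,b)$ and using Lemma~\ref{lem:saddle}, we obtain
\begin{equation}\label{var}
\E\|y_0-\E_\xi y_0\|^2\le2G^2\Lambda/T .
\end{equation}

\emph{Bias.} The functions $\bar v:=\E_\xi v_0$ and $\tilde v:=\E_\xi\int_0^1v_t\,dt$ are admissible. Put $\mathcal E:=v_f-\bar v$, so that $\E_\xi y_0-y_f=\nabla_b\mathcal E$. By \eqref{smooth}, $v_\varphi=\min_x\{\varphi(x)+\chi(x)\}$ for a function $\chi$ that does not depend on $\varphi$. Jensen's inequality gives $\mathcal E\ge0$. Using $x_0$ as a trial point for $v_f$ gives
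\[
\mathcal E\le\E_\xi\big[f(x_0)-f_T(x_0)\big]=\E_\xi\big[F(x_0,\xi')-F(x_0,\xi_1)\big]=T\,\E_\xi e(x_0).
\]
Exchanging $\xi_1$ and $\xi'$ swaps $x_0$ with $x_1$ and changes the sign of $e$. Hence $\E_\xi e(x_1)=-\E_\xi e(x_0)$, and \eqref{derivs} yields
\[
0\le\mathcal E\le\frac T2\E_\xi\big[e(x_0)-e(x_1)\big]\le\frac{2G^2}T(-\Delta_a\tilde v).
\]
In particular, $p_a\mathcal E\le(2G^2/T)A_{\tilde v}$.

Note that $-\dv_b(p_b\nabla_b\mathcal E)=C_{\bar v}-C_{v_f}$, and that $\mathcal E$, $C_{\bar v}$ and $C_{v_f}$ are nonnegative. Integration by parts in $b$ and Lemma~\ref{lem:saddle} now give
\[
\iint p_ap_b\|\nabla_b\mathcal E\|^2=\iint p_a\mathcal E\,(C_{\bar v}-C_{v_f})\le\frac{2G^2}T\iint A_{\tilde v}C_{\bar v}\le\frac{4G^2\Lambda}T .
\]
Adding \eqref{var} proves \eqref{goal}.
\end{proof}

The bound \eqref{saa} contains no logarithm of $T$ and no property of $h$ beyond convexity. Combined with the earlier theorems, it identifies the minimax rate.

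\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{as:data} holds, $n\ge2$, $\kappa\ge1$ and $\mu,s\in[0,1]$. There are absolute constants $c_0,C_0>0$ such that, for all $T\ge1$,
\[
c_0\,r_T\le\mathfrak R_T\le C_0\,n\,r_T .
\]
If $s=0$, the factor $n$ can be omitted.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, observe that
\[
3r_T\ge\min\Big\{1,\frac\kappa{\sqrt T},\frac\kappa{\mu T},\frac\kappa{sT}\Big\}.
\]
The estimator $\hat y=0$ handles the first term, and also the case $T<5$. Theorem~\ref{thm:arm}, with $\lfloor T/5\rfloor$ steps per run, handles the next two, because $\E H\le\E H^2=\mathcal O(1+ns^2)$. Theorem~\ref{thm:saa} handles the last.
\end{proof}

In fixed dimension and for small $\varepsilon$, the number of samples needed for multiplier error $\varepsilon$ is therefore of order
\[
\min\Big\{\frac{\kappa^2}{\varepsilon^2},\ \frac{\kappa}{(\mu+s)\varepsilon}\Big\}.
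\]
For $\mu=0$ and $s=1$ this is $\kappa/\varepsilon$, whereas Proposition~\ref{prop:primal} shows that the primal solution needs $\Omega(1/\varepsilon^2)$ samples. For fixed $\kappa$, the multipliers of such programs are thus strictly easier to estimate than their solutions.

\section{Conclusions}\label{sec:concl}

For bounded Lipschitz programs with bounded multipliers, we have determined how far the multiplier guarantee of \cite{WD} extends beyond its two curvature hypotheses. With a fixed right-hand side, no uniform rate survives the removal of dual strong concavity. With i.i.d.\ log-concave right-hand sides and a strongly convex objective, the averaged error is of order $\kappa/T$ for $T\ge\kappa\ge1$, and the factor $\kappa$ is unavoidable. In fixed dimension, a random tilt also replaces primal strong convexity for the multipliers, though not for the solution.

Two questions remain open. When $s>0$, our upper and lower bounds differ by a factor depending on $n$, and we do not know whether such a factor is necessary. In addition, Theorem~\ref{thm:saa} counts samples and assumes that the sampled problem is solved exactly. We do not know whether a method using one stochastic gradient per sample attains the same bound.

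\end{document}
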